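# The Critical Window of Group Testing under Dilution Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-adaptive group testing with dilution noise, each defective in a pool goes unnoticed with probability $q$. Arpino, Grometto and Bandeira showed that $O(d\log n/(1-q))$ tests identify $d=\Theta(n^\theta)$ defectives among $n$ items. We determine the minimum number of tests, over all designs and decoders, up to an additive $o(d/(1-q))$, and show that the optimal success probability follows a Gumbel law. This holds for all but finitely many $\theta$ above an explicit value, which is about $0.39$ at high noise. The second-order term is a staircase function of $\theta$ whose steps move with $q$. The noise level may be fixed, or may tend to one with $1-q\ge n^{-o(1)}$. A decoder running in time $n^{1+o(1)}$ attains the optimum.

## 1. Introduction

Group testing asks for a set of $d$ defectives among $n$ items to be recovered from $N$ pooled tests. In the non-adaptive problem, all pools are chosen before any outcome is seen. Under dilution noise, each defective in a pool independently fails to register with probability $q$, so a pool with $z$ defectives is negative with probability $q^z$. Consequently, a test still carries information about an item when other defectives are present. This distinguishes dilution both from noiseless testing and from noise acting on the test outcomes.

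Arpino, Grometto and Bandeira [1] proved that the decoder $\mathtt{NCOMP}$ succeeds with $O(d\log n/(1-q))$ tests on a Bernoulli design with $\log 2/(1-q)$ expected defectives per pool. For that design, they also gave a converse of the same order as $q\to1$.

In this work we replace the order bound by a three-term expansion and prove that no design does better. We give explicit quantities $L,\alpha,\kappa,\theta_*$, depending on the noise level, with the following property. Suppose $\theta>\theta_*$ and $\sigma=1/\theta-1+\kappa$ is not an integer, and let $r=\lfloor\sigma\rfloor$. Then with

$$N=\frac dL\big(\log d+r\log\log d+x\big)$$

tests, the best possible probability of exact recovery is

$$\exp\Big(-\frac{e^{-x}}{\alpha^r\,r!}\Big)+o(1).$$

The integer $r$ has a simple meaning. Call a positive test with exactly one defective a *witness* for that defective. Near the threshold, a defective can be identified when it has at least $r+1$ witnesses, and not otherwise. The value of $r$ depends on how much evidence its other tests supply, and this is where dilution enters.

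## 2. Related Work

Order bounds for dilution were obtained by Atia and Saligrama [2], and Cheng, Jaggi and Zhou [3] treat general monotone test functions. Laarhoven [4] expands the dilution capacity at small noise levels. Scarlett and Cevher [5] give mutual-information converses for arbitrary designs. We know of no published result for dilution that locates the optimum to the precision above.

In the noiseless case, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [6] found the optimal leading constant over all designs. For noise on the outcomes, leading constants for standard random designs are due to Chen and Scarlett [7] and Coja-Oghlan et al. [8]. The function defining our constant $L$ already appears in the Z-channel bound of [8].

Our spatially coupled design, the first two stages of our decoder and the expansion argument adapt [6, 8]; see also [9] for threshold tests. The third stage deals with defectives having few witnesses, which is what the lower-order terms require.

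Our converse builds on the use of positive correlation to find disguised items [10, 11, 6]. It also uses a change of measure in the spirit of [12], exponential tilting as in [13], and the supermodular order [14].

## 3. Problem Setup

The defective set $\mathcal D$ is a uniformly random $d$-subset of $\{1,\dots,n\}$, where $d=\Theta(n^\theta)$ and $\theta\in(0,1)$ is fixed. Given $\mathcal D$, outcomes are independent. A pool with $z$ defectives has outcome $y$ with probability $P_z(y)$, where $P_z(0)=q^z$ and $P_z(1)=1-q^z$. The decoder knows $d$, $q$ and the design, and it succeeds if it outputs $\mathcal D$. Throughout, we assume

$$q=q(n)\to q_\infty\in(0,1],\qquad \rho:=1-q\ge n^{-o(1)}.$$

This includes every fixed $q\in(0,1)$.

Logarithms are natural, $\tau=\log(1/q)=\Theta(\rho)$, $H$ is the binary entropy and $\mathrm P(\lambda)$ is the Poisson law. We write $c$ for positive constants, and "w.h.p." for "with probability $1-o(1)$". The standard inequalities we use are collected in the Appendix.

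Given an item $i$ and a test $a\ni i$, let $Z_a$ be the number of defectives in $a$ other than $i$. The test is *private* if $Z_a=0$, and a *witness* if it is also positive. Let $W_i$ count the witnesses of $i$, and put

$$\Lambda_i=\sum_{a\ni i\text{ not a witness}}\xi(Z_a,y_a),\qquad \xi(z,y)=\log\frac{P_{z+1}(y)}{P_z(y)}.$$

For $z\ge1$ let $K_z=\mathrm{KL}(P_{z+1}\|P_z)$. For $s\in[0,1]$ and $\lambda>0$ define

$$g_s(z)=\sum_{y:\,P_z(y)>0}P_{z+1}(y)^{1-s}P_z(y)^s,\qquad G_s(\lambda)=\mathbb E_{Z\sim \mathrm P(\lambda)}\,g_s(Z),\qquad C(\lambda)=\max_s\big(-\log G_s(\lambda)\big),$$

$$u(\lambda)=\rho e^{-\lambda},\qquad \ell(\lambda)=-\log(1-u(\lambda)),\qquad L=\max_{\lambda>0}\lambda\ell(\lambda).$$

The following lemma is proved in the Appendix.

**Lemma 1.**

1. *We have $|\xi|=O(1)$. The function $g_s(z)$ is non-decreasing in $z$, and $K_z$ is non-increasing. For $z\ge1$, the quantities $K_z$, $1-g_{1/2}(z)$ and $\sum_yP_{z+1}(y)\xi(z,y)^2$ agree up to constant factors and are $O(\rho/z)$.*
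2. *$K_1\le q\tau/2$.*
3. *The maximum defining $L$ is attained at a unique $\alpha\in[\log2,1)$, and $(1-u(\alpha))\,\ell(\alpha)=\alpha\,u(\alpha)$.*
4. *For large $n$, $\lambda C(\lambda)\le L$ for all $\lambda$. For every $\delta>0$ there is $c>0$ such that $\lambda C(\lambda)\le(1-c)L$ whenever $|\lambda-\alpha|\ge\delta$.*

Now set

$$I=H(e^{-\rho\alpha})-\mathbb E_{Z\sim\mathrm P(\alpha)}H(q^Z),\qquad \kappa=\frac1{\alpha\rho}\Big(q\tau-\sum_{z\ge1}\frac{\alpha^z}{z!}K_z\Big).$$

Lemma 1 gives $\kappa\ge q(3-e)/2>0$ and

$$\partial_s\log G_s(\alpha)\big|_{s=0}=\kappa\,\ell(\alpha).\tag{3.1}$$

Equivalently, if $i$ is defective and $Z_a\sim\mathrm P(\alpha)$, then $\xi$ has mean $-\kappa\ell(\alpha)$ given that $a$ is not a witness.

The quantities $\alpha,\kappa,L/\rho,I/\rho$ have positive limits as $n\to\infty$; Section 6 lists them for $q_\infty=1$. Finally, put

$$\theta_*=\lim\frac L{L+I},\qquad\sigma=\frac1\theta-1+\lim\kappa,$$

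$$N_r(x)=\frac dL(\log d+r\log\log d+x),\qquad\mu_r(x)=\frac{e^{-x}}{\alpha^r r!}.$$

## 4. Achievability Bounds

Given a budget $N=\Theta(d\log n/\rho)$ and a large integer constant $w$, let

$$B=\lceil\log^2d\rceil,\quad k=\Big\lfloor\frac{\alpha N}{wd}\Big\rfloor,\quad m=\Big\lfloor\frac N{k(B+w-1)}\Big\rfloor,\quad\Delta=wk,\quad\lambda=\frac{wd}{Bm}.$$

Divide the items as evenly as possible into blocks $1,\dots,B$. The tests form groups $1,\dots,B+w-1$, each consisting of $k$ layers of $m$ tests. An item of block $b$ joins one uniformly random test in every layer of groups $b,\dots,b+w-1$. All these choices are independent.

To remove boundary effects, the decoder imagines $w-1$ extra blocks at each end, each with $\lfloor d/B\rfloor$ *phantom* defectives. It simulates their test choices and dilutions, and modifies the outcomes accordingly. Phantoms count as defectives in $Z_a$, and always count as members of the estimate $S$ below.

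**Algorithm 1** (with constants $w,\varepsilon,\gamma,\delta$).

1. Process the blocks in increasing order. For an item $i$ of block $b$ and a test of $i$ in group $b+j$, let $z$ count the members of $S$ in that test from blocks before $b$. Put $\nu=q^ze^{-\rho\lambda(j+1)/w}$. The test scores $\log q$ if negative and $\log\frac{1-q\nu}{1-\nu}$ if positive. Add $i$ to $S$ if its total score is at least $(1+\varepsilon/2)\log(n/d)$.
2. Repeat $\lceil\log n\rceil$ times: replace $S$ by the set of items $i$ lying in at least $\gamma\log d$ positive tests that avoid $S\setminus\{i\}$.
3. Call a positive test *unexplained* if it avoids $S$. Output $S$ together with every item that meets both of the following conditions:
   - it lies in at least $r+1$ unexplained tests;
   - its other tests satisfy $\sum_a\xi(|a\cap S|,y_a)\ge-(\kappa+2\delta)\log d$.

The running time is $O(n\Delta\log n)=n^{1+o(1)}$.

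**Theorem 1.** *Fix $\theta\in(0,1)$, $\varepsilon>0$, $x\in\mathbb R$ and an integer $r>\sigma-1$. Let*

$$N=\Big\lfloor\max\Big\{N_r(x),\ (1+\varepsilon)\frac{d\log(n/d)}I\Big\}\Big\rfloor.$$

*For suitable constants $w,\gamma,\delta$, Algorithm 1 succeeds with probability at least $e^{-\mu_r(x)}-o(1)$.*

*Proof.* We have $\Delta/\lambda=(N/d)(1+O(\log^{-2}d))$ and $\lambda=\alpha+O(1/\log d)$. Since $\alpha$ is a stationary point, $\lambda\ell(\lambda)=L(1+O(\log^{-2}d))$. Hence

$$\log d+r\log\log d+x-o(1)\le\Delta\ell(\lambda)=O(\log d).\tag{4.1}$$

W.h.p. every block has $(1+O(d^{-1/3}))d/B$ defectives, and we condition on such a $\mathcal D$. Different layers are then independent. In a test of a given item, the numbers of other defectives from the $w$ relevant blocks are within total variation $O(d^{-1/3})$ of independent $\mathrm P(\lambda/w)$ variables. As $\Delta=d^{o(1)}$, this error changes the generating functions below by a factor $1+o(1)$.

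**Expansion.** For all constants $c,\gamma'>0$, the following holds w.h.p.

> (E) For every non-empty set $T$ of at most $d^{1-c}$ items, fewer than $|T|/3$ items $i$ have $\gamma'\log d$ or more tests meeting $T\setminus\{i\}$.

Suppose (E) fails. Adding $\lceil|T|/3\rceil$ offending items to $T$ gives a set of size $t\le2|T|$. Expose its $t\Delta$ test choices one at a time. At least $j=\lceil t\gamma'\log d/12\rceil$ of them land on a test already chosen. For a fixed set, this has probability at most $\binom{t\Delta}j(t/m)^j\le d^{-cj/2}$. Summing over $t$ and the at most $n^t$ sets gives $o(1)$.

**First stage.** The *ideal score* of an item is its score when $z$ counts the true defectives of earlier blocks. For $0\le v<\lambda$, let $Z\sim\mathrm P(v)$ and $\nu=q^Ze^{-\rho(\lambda-v)}$, and put

$$D(v)=\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(q\nu)\,\|\,\mathrm{Ber}(\nu)\big).$$

Differentiation gives

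$$-\frac{\mathrm d}{\mathrm dv}\mathbb EH(\nu)=\mathbb E\big[H(\nu)-H(q\nu)-\rho\nu H'(\nu)\big]=D(v).$$

Thus $\int_0^\lambda D=(1+o(1))I$. By thinning $Z$ and data processing, $D$ is non-decreasing. Also $\frac{1-q\nu}{1-\nu}\le1+\frac1{\lambda-v}$, and a test is positive with probability $O(\rho)$. So $D(v)=O(\rho\log(1+\frac1{\lambda-v}))$.

For large $w$, the ideal score of a defective therefore has mean

$$k\sum_{j=0}^{w-1}D(j\lambda/w)+o(1)\ge\frac\Delta\lambda\int_0^{\lambda-\lambda/w}D-o(1)\ge\Big(1+\frac{3\varepsilon}4\Big)\log\frac nd.$$

Its summands are bounded and have total variance $O(\log d)$. By Bernstein's inequality, it is below $(1+2\varepsilon/3)\log(n/d)$ with probability $d^{-\Omega(1)}$.

For a non-defective, the exponential of the ideal score has mean $1+o(1)$. So that score exceeds $(1+\varepsilon/3)\log(n/d)$ with probability at most $2(d/n)^{1+\varepsilon/3}$. Hence, for some $c$, w.h.p. at most $d^{1-2c}$ items are exceptional in one of these two ways.

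Any other misclassified item has $\Omega(\log d)$ tests containing an earlier misclassified item. If there were $\lceil2d^{1-2c}\rceil$ errors, the first that many would violate (E). So the first stage makes at most $d^{1-c}$ errors.

**Weak defectives.** Choose $\delta>0$ with $(r+4)\delta<r+1-\sigma$. Call $i\in\mathcal D$ *weak* if $W_i<2\gamma\log d$. We claim that for small $\gamma$ the following hold w.h.p.

- (a) Every defective has at least $c_0\Delta$ private tests, for a constant $c_0>0$.
- (b) There are at most $d^\delta$ weak defectives.
- (c) Every weak defective has $\Lambda_i\ge-(\kappa+\delta)\log d$.
- (d) Every item has $O(1)$ tests containing a weak defective other than itself.

A given defective violates (a) with probability at most $c_0^{-c_0\Delta}(1-e^{-\lambda}+c_0+o(1))^\Delta$. Since $1-e^{-\lambda}=1-u(\lambda)-qe^{-\lambda}$, this is $o(1/d)$ for small $c_0$, by (4.1).

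For small $s\ge0$, the second derivative of $\log G_s(\lambda)$ is $O(\rho)$. So (3.1) and (4.1) give

$$\mathbb E\big[\mathbf 1\{i\text{ weak}\}e^{-s\Lambda_i}\big]\le2\gamma^{-2\gamma\log d}\big(G_s(\lambda)+\gamma u(\lambda)\big)^\Delta\le d^{-1+s\kappa+O(s^2+\gamma\log(1/\gamma))+o(1)}.$$

Taking $s=0$ proves (b). For (c), apply Markov's inequality, choosing first $s$ small in terms of $\delta$ and then $\gamma$ small.

For (d), union bounds show that w.h.p. every test has at most $\log^2n$ defectives and every two items share $O(1)$ tests. Fix a design with these properties and (a). Different defectives have disjoint sets of private tests. They are therefore weak independently, each with probability $d^{-\Omega(1)}$ when $\gamma$ is small. An item shares tests with only $d^{o(1)}$ defectives. So with probability $1-o(1/n)$, at most a sufficiently large constant number of them are weak.

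**Second stage.** Let $T^-$ be the set of non-weak defectives missing from $S$, and let $T^+$ be the set of non-defectives in $S$. A member of the new $T^-$ has at least $\gamma\log d$ witnesses meeting the old $T^+$. A member of the new $T^+$ has at least $\gamma\log d$ tests containing a missing defective, and by (d) all but $O(1)$ of these meet the old $T^-$.

By (E), $|T^-|+|T^+|$ drops by a factor of three in each round. At the end, $S$ contains no non-defective and misses only weak defectives.

**False positives.** By (d), the sum computed in the third stage is $\Lambda_i+O(1)$. So a non-defective $i$ is added only if $\Lambda_i\ge-(\kappa+3\delta)\log d$ and $r+1$ of its tests contain weak defectives.

In each layer, average $e^{\xi(z,y)}$ over all tests, where $z$ is the number of defectives in the test and $y$ is its outcome. This average has mean $1-u(\lambda)+O(d^{-1/3})$. It depends on $O(m)$ independent defectives, each with influence $O(1/m)$. By the bounded differences inequality, w.h.p. it is $1-u(\lambda)+O(d^{-1/3})$ in every layer.

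Condition on the choices and dilutions of the defectives, with this property and (b). The choices of $i$ are still independent and uniform. Apply Markov's inequality to $e^{\Lambda_i}$ and sum over the $r+1$ layers in question. The expected number of non-defectives meeting the two conditions is at most

$$n\,d^{\kappa+3\delta}\binom\Delta{r+1}\Big(\frac{O(d^\delta)}m\Big)^{r+1}d^{-1+o(1)}=d^{\sigma-r-1+(r+4)\delta+o(1)}=o(1).$$

**False negatives.** By (c), every missing defective with $W_i\ge r+1$ is added. It remains to bound the probability that all defectives have this many witnesses.

Each $W_i$ is a sum of $\Delta$ independent indicators with means $u(\lambda)(1+O(d^{-1/3}))$. By Lemma 1(3) and (4.1),

$$\mathbb P[W_i\le r]\le(1+o(1))\,e^{-\Delta\ell(\lambda)}\frac{(\Delta\ell(\lambda)/\alpha)^r}{r!}\le\frac{\mu_r(x)+o(1)}d.$$

Given the design, the events $\{W_i\le r\}$ are independent. Their probabilities $\psi_i$ are uniformly $o(1)$ when (a) holds. By Jensen's inequality,

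$$\mathbb E\prod_i(1-\psi_i)\ge\mathbb E\,e^{-(1+o(1))\sum_i\psi_i}-o(1)\ge e^{-\mu_r(x)}-o(1).\qquad\square$$

Letting $x\to\infty$ and $\varepsilon\to0$ slowly, we obtain vanishing error for every $\theta$ with

$$N=(1+o(1))\max\Big\{\frac\theta L,\frac{1-\theta}I\Big\}\,d\log n.$$

As $q\to1$, the factor multiplying $d\log n/(1-q)$ tends to $\max\{e\theta,\,(1-\theta)/0.573\ldots\}$.

## 5. Converse Bounds

We now bound the success probability of an arbitrary design, whose pools may have any sizes and overlaps.

**Theorem 2.** *Fix $\theta\in(0,1)$, $x\in\mathbb R$ and an integer $0\le r<\sigma$. For every non-adaptive design with $N\le N_r(x)$ tests, every decoder succeeds with probability at most $e^{-\mu_r(x)}+o(1)$.*

*Proof.* Our estimates are uniform over designs, so we may take the design to be deterministic.

**Independent defectives.** Let $p=(d-d^{2/3})/n$. By Hoeffding's comparison, a pool $a$ is negative with probability at most $(1-\rho p)^{|a|}$. The pools with $p|a|>\rho^{-1}\log^2n$ are thus all positive w.h.p., and we delete them. The remaining pools have total size $O(n\rho^{-2}\log^3n)$. So the set $V$ of items lying in at most $\rho^{-2}\log^5n$ pools has size $n(1-O(\log^{-2}n))$.

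Take a uniform subset of $\mathcal D$ of size $\min\{d,\mathrm{Bin}(n,p)\}$, and let $\mathcal D'$ be its intersection with $V$. Give the decoder $\mathcal D\setminus\mathcal D'$ and the outcomes generated by $\mathcal D'$ alone. This can only help, because the original outcomes can be simulated from these data. From now on, "defective" refers to $\mathcal D'$, and pools are intersected with $V$.

We use two properties of $\mathcal D'$.

- Given $\mathcal D\setminus\mathcal D'$, it is a uniform $d'$-subset of a known set of $n'$ items, where $d'\le d$ and $n'-d'\ge|V|-d$.
- Its law is within total variation $o(1)$ of the *independent model*, in which each item of $V$ is defective independently with probability $p$.

**A counting inequality.** For each integer $j\ge0$,

$$\mathbb E\Big[\mathbf 1\{\text{success}\}\sum_{i\in\mathcal D'}\mathbf 1\{W_i\le j\}e^{-\Lambda_i}\Big]\le(N+1)^j\frac d{|V|-d}.\tag{5.1}$$

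To prove this, condition on $\mathcal D\setminus\mathcal D'$ and on the decoder's randomness. Let $S$ be its estimate of $\mathcal D'$ on the outcome vector $\mathbf y$. For $i\in S$, let $\mathbf y'$ be $\mathbf y$ with the witnesses of $i$ made negative. Then

$$\mathbb P[\mathbf y\mid S]\,e^{-\Lambda_i}=\rho^{W_i}\,\mathbb P[\mathbf y'\mid S\setminus\{i\}].$$

The witness set, $\mathbf y'$ and $S\setminus\{i\}$ together determine $\mathbf y$, then $S$, and then $i$. Summing over all $(\mathbf y,i)$ with $W_i\le j$ therefore gives at most $(N+1)^j\binom{n'}{d'-1}$. Dividing by $\binom{n'}{d'}$ proves (5.1).

Fix $\kappa'<\lim\kappa$ with $r<1/\theta-1+\kappa'$. Call a defective *lost* if $W_i\le r$ and $\Lambda_i\le-\kappa'\log d$. Writing $t^+=\max\{t,0\}$, put

$$X_0=\sum_{i\in\mathcal D'}\mathbf 1\{W_i=0\}e^{-\Lambda_i^+}.$$

Applying (5.1) with $j=0$ and with $j=r$ gives

$$\mathbb P[\text{success}]\le\min\big\{\mathbb P[X_0<1],\ \mathbb P[\text{no defective is lost}]\big\}+o(1).\tag{5.2}$$

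We evaluate the right side in the independent model.

**Concentration.** Let $\omega\le1$. Suppose $f_i\in[0,\omega]$ vanishes unless $i$ is defective, and otherwise depends only on $(Z_a,y_a)_{a\ni i}$. With $h=3\rho^{-3}\log^7n=d^{o(1)}$, the sum $X=\sum_if_i$ satisfies

$$\operatorname{Var}X\le2\omega h^2\,\mathbb EX+o(1).\tag{5.3}$$

To see this, write $i\sim j$ if $i=j$ or the two items share a pool. Every item has at most $h/p$ neighbours. Outside an event of probability $e^{-\Omega(\log^2n)}$, every item has at most $h$ defective neighbours.

Resample the status and dilutions of item $j$. This changes $X$ only if $j$ is defective before or after. It then lowers $X$ by at most $\sum_{i\sim j}f_i\le\omega h$. The Efron–Stein inequality bounds the variance by

$$\omega h\;\mathbb E\sum_j\big(\mathbf 1\{j\in\mathcal D'\}+p\big)\sum_{i\sim j}f_i+o(1),$$

which gives (5.3).

**Summing over items.** Let

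$$\beta_i=\mathbb E\big[\mathbf 1\{W_i=0\}e^{-\Lambda_i^+}\mid i\in\mathcal D'\big],\qquad U=\{i\in V:\beta_i\le h^2\log^3n/d\}.$$

If $|V\setminus U|\ge n/\log^2n$, then $\mathbb EX_0\ge(1-o(1))h^2\log n$. By (5.2) and (5.3), the success probability is then $o(1)$. So assume $|U|=n(1-O(\log^{-2}n))$.

Put $\lambda_a=p|a|$, and define the *cost* of $i$ as $c_i=\sum_{a\ni i}L/\lambda_a$. Then $\sum_ic_i\le LN/p$. So the average cost on $U$ is at most $\log d+r\log\log d+x+o(1)$.

Condition on $\mathcal D'$ and on the outcomes of all tests with at least two defectives. Defectives are then lost independently, with some probabilities $\pi_i$. Set $f_i=\min\{\pi_i,d^{-q_\infty/2}\}$ for defectives, $f_i=0$ for other items, and $X=\sum_if_i$. Then

$$\mathbb P[\text{no defective is lost}]\le\mathbb Ee^{-X}.$$

The main estimate, proved below, is the following.

**Lemma 2.** *Uniformly over $i\in U$ with $c_i\le\log d+\sqrt{\log d}$,*

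$$\mathbb E[f_i\mid i\in\mathcal D']\ge(1-o(1))\,e^{-c_i}\frac{(\log d/\alpha)^r}{r!}.$$

Apply Jensen's inequality on $U$ to the convex function $t\mapsto(e^{-t}-d^{-1}e^{-\sqrt{\log d}})^+$. Together with Lemma 2, this gives $\mathbb EX\ge\mu_r(x)-o(1)$. By (5.3), $X\ge\mu_r(x)-o(1)$ w.h.p. The theorem now follows from (5.2). $\square$

*Proof of Lemma 2.* It suffices to treat an arbitrary sequence of such items $i$. Condition on $i\in\mathcal D'$, and drop the index from $W$ and $\Lambda$. We first use $\beta_i\le d^{-1+o(1)}$ to constrain the tests of $i$, and then estimate $f_i$.

**Splitting.** Let $T_j$ be the set of tests shared by $i$ and $j$. The vector $Z=(Z_a)_{a\ni i}$ equals $\sum_{j\ne i}\zeta_j\mathbf 1_{T_j}$, with independent $\zeta_j\sim\mathrm{Ber}(p)$. To *split* a term $\zeta\mathbf 1_{T\sqcup T'}$ is to replace it by $\zeta\mathbf 1_T+\zeta'\mathbf 1_{T'}$, where $\zeta'$ is an independent copy of $\zeta$.

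Call $f$ *supermodular* if

$$f(z+v+v')+f(z)-f(z+v)-f(z+v')\ge0$$

for all $v,v'\ge0$ with disjoint supports. A split lowers $\mathbb Ef(Z)$ by $p(1-p)$ times the mean of such an expression. So splitting never increases the mean of a supermodular function.

Non-negative, non-decreasing supermodular functions are closed under products. They include $\phi(\sum_a\psi_a(Z_a))$ whenever $\phi\ge0$ is convex and non-increasing and each $\psi_a$ is non-increasing.

**Tilting.** For laws $Q\ll P$ with $Q[W=0]=1$, Jensen's inequality gives

$$\log\mathbb E_P\big[\mathbf 1\{W=0\}e^{-\Lambda^+}\big]\ge-\mathrm{KL}(Q\|P)-\mathbb E_Q\Lambda^+.\tag{5.4}$$

The *optimal tilt* of $P$ is $Q\propto\mathbf 1\{W=0\}e^{-s\Lambda}P$, where $s\in[0,1]$ minimises the normalising constant. The logarithm of that constant has derivative $-\mathbb E_Q\Lambda$. This derivative is positive at $s=1$, where $Q$ is the law with $i$ non-defective.

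So the optimal tilt satisfies $\mathbb E_Q\Lambda\le0$ and $s\,\mathbb E_Q\Lambda=0$. In particular, $\mathrm{KL}(Q\|P)$ is minus the logarithm of the normalising constant.

**Step 1: comparison with split models.** Put

$$\Psi_s=-\sum_a\log g_s(Z_a),\qquad\Psi=\max_s\Psi_s,\qquad\beta(Z)=\mathbb E\big[\mathbf 1\{W=0\}e^{-\Lambda^+}\mid Z\big].$$

Then

$$e^{-\Psi-O(\sqrt\Psi)}\le\beta(Z)\le e^{-\Psi}.\tag{5.5}$$

The upper bound follows from $\Lambda^+\ge s\Lambda$. For the lower bound, apply (5.4) to the optimal tilt given $Z$. Tilting changes the probabilities within each test by bounded factors, so Lemma 1(1) gives $\operatorname{Var}_Q\Lambda=O(\Psi_{1/2})$.

Let $k=\lceil\sqrt{\log d}\rceil$. As $\Psi_s$ is concave and non-negative, $\max_j\Psi_{j/k}\ge(1-2/k)\Psi$. For $0\le t\le2\log d$, consider the supermodular function

$$\prod_{j=0}^k\big(t+1-\Psi_{j/k}\big)^+.$$

It is at least $1$ when $\Psi\le t$, is always at most $d^{o(1)}$, and vanishes unless $\Psi\le t+O(\sqrt{\log d})$. So for any model $\mathbb P'$ obtained by splitting, (5.5) gives $e^{-t}\,\mathbb P'[\Psi\le t]\le d^{o(1)}\beta_i$. Integrating over $t$ yields

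$$\mathbb E'\beta(Z)\le\mathbb E'e^{-\Psi}\le d^{o(1)}\beta_i+d^{-2}\le d^{-1+o(1)}.\tag{5.6}$$

**Step 2: pool sizes.** Split every $T_j$ into singletons. The $Z_a$ become independent $\mathrm{Bin}(|a|-1,p)$ variables. There are $d^{o(1)}$ of them, and each is within total variation $d^{-\Omega(1)}$ of $\mathrm P(\lambda_a)$.

Tilt each pair $(Z_a,y_a)$ optimally and separately. The divergence is $\sum_aC(\lambda_a)+o(1)$, and $\mathbb E_Q\Lambda\le0$. Since $\mathbb E[1/(Z_a+1)]\le1/\lambda_a$, we also have $\operatorname{Var}_Q\Lambda=O(c_i)$. Thus (5.4) and (5.6) force

$$\sum_aC(\lambda_a)\ge(1-o(1))\log d.$$

But $\sum_aL/\lambda_a\le(1+o(1))\log d$. By Lemma 1(4), there is a set $\mathcal G$ of *good* tests, with $\lambda_a=\alpha+o(1)$ uniformly on $\mathcal G$, such that

$$|\mathcal G|=(1+o(1))\frac{\log d}{\ell(\alpha)},\qquad\sum_{a\notin\mathcal G}\frac\rho{\lambda_a}=o(\log d).\tag{5.7}$$

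Write $o_j=|T_j\cap\mathcal G|$ and $b=1/(1-u(\alpha))$.

**Step 3: overlaps when $q_\infty<1$.** In this case we claim that

$$\Gamma:=p\sum_{j:\,o_j\ge2}o_j=o(\log d).$$

Split each $T_j$ into $\lfloor o_j/2\rfloor$ pairs of good tests and singletons. This creates at least $\Gamma/(3p)$ pairs. Fix a small $\eta>0$. Keep a maximal family $\Pi$ of pairs that uses each test at most $\eta/p$ times, and split the other pairs.

Every discarded pair contains a test used $\lfloor\eta/p\rfloor$ times, and each good test lies in at most $2/p$ pairs. Hence $p|\Pi|\ge\eta\Gamma/18$. Let $\gamma_a\le\eta$ be $p$ times the number of kept pairs containing $a$, so that $\sum_a\gamma_a=2p|\Pi|$.

Define $Q$ by switching on each kept pair independently with probability $pb^2$. Given these choices, condition each good test on not being a witness, and tilt the other tests as in Step 2. Using $\ell(\alpha)=\log b$ and $-\ell'(\alpha)=b-1$, we find

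$$\begin{aligned}\mathrm{KL}(Q\|\mathbb P')&=p|\Pi|\,(2b^2\log b-b^2+1)+\sum_{a\in\mathcal G}e^{-b^2\gamma_a}\ell(\alpha-\gamma_a)+o(\log d)\\&=\log d-p|\Pi|(b-1)^2+O(\eta^2\log d)+o(\log d).\end{aligned}$$

Let $R$ be the number of pairs switched on. Its mean and variance are $O(\eta\log d)$. Given the pairs, $\Lambda$ has variance $O(\log d)$, and by (3.1) its mean is at most $-(\kappa-O(\eta))\log d+O(R)$. For small $\eta$, it follows that $\mathbb E_Q\Lambda^+=O(\sqrt{\log d})$.

Here $b-1$ is bounded away from zero. So (5.4) and (5.6) give $\limsup\Gamma/\log d=O(\eta)$. Letting $\eta\to0$ proves the claim.

**Step 4: few private tests.** Let $M$ and $M'$ count the private tests inside and outside $\mathcal G$, respectively. Put

$$m_*=\frac{q\log d}{\alpha\rho}=(1+o(1))\,bqe^{-\alpha}|\mathcal G|.$$

By (5.7) and Markov's inequality, there is $\epsilon_n\to0$ such that the increasing event

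$$\mathcal E=\Big\{\sum_{a\notin\mathcal G}\frac\rho{Z_a+1}\le\epsilon_n\log d\Big\}$$

holds w.h.p.

Fix a small $\delta>0$ and let $m=(1-2\delta)m_*$. Suppose $\mathcal E$ holds and $M\le m$. Setting more good coordinates to zero, until $\lfloor m\rfloor$ of them vanish, only increases $\Psi_s$. We have $-\log g_s(0)=(1-s)\tau$, and Jensen's inequality gives $-\log g_s(z)\le sK_z$ for $z\ge1$. Therefore

$$\Psi_s\le(1-s)\tau m+sK_1(|\mathcal G|-m)+o(\log d)\le\tau m+o(\log d).$$

The last step uses $K_1\le q\tau/2$, together with $(|\mathcal G|-m_*)/m_*=(e^\alpha-1)/q+o(1)$ and $e^\alpha-1<e-1<2$. By (5.5) and the bound on $\beta_i$,

$$\mathbb P[M\le m,\ \mathcal E]\le q^{-m}d^{-1+o(1)}.\tag{5.8}$$

**Step 5: evidence from shared tests.** Define

$$J=\sum_{a\in\mathcal G}\big(K_1-K_{\max\{Z_a,1\}}\big),\qquad J_*=b\,|\mathcal G|\sum_{z\ge1}\frac{e^{-\alpha}\alpha^z}{z!}(K_1-K_z).$$

Then $J$ is non-decreasing in $Z$, and the definition of $\kappa$ gives

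$$-\tau m_*+K_1(|\mathcal G|-m_*)-J_*=-(\kappa+o(1))\log d.\tag{5.9}$$

Let $\phi(t)=q^t$ for $t\ge(1-\delta)m_*$, and continue $\phi$ to the left along its tangent. Thus $\phi$ is convex and decreasing, and $\phi(t)\le q^t$. We claim that some increasing event $\mathcal F\subseteq\{J\ge J_*-\delta\log d\}$ satisfies

$$\mathbb E[\phi(M)\mathbf 1_{\mathcal F}]\ge(1-o(1))\prod_{a\in\mathcal G}(1-u(\lambda_a)).\tag{5.10}$$

In the fully split model, $\mathbb E'q^M$ equals this product up to a factor $1+o(1)$. Let $Q'\propto q^M\mathbb P'$. Under $Q'$ the coordinates remain independent. Chebyshev's inequality gives $M=(1+o(1))m_*$ and $J=J_*+o(\log d)$ with $Q'$-probability $1-o(1)$. In particular, splitting proves (5.10) with $\mathbf 1_{\mathcal F}$ omitted.

*Case $q_\infty<1$.* Let $J^\circ\le J$ be computed using only the items with $o_j=1$, and take $\mathcal F=\{J^\circ\ge J_*-\delta\log d\}$. Conditioning on those items and splitting the others gives

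$$\mathbb E[\phi(M)\mathbf 1_{\mathcal F}]\ge\mathbb E'[\phi(M)\mathbf 1_{\mathcal F}].$$

By Step 3, $\mathbb E_{Q'}[J-J^\circ]=O(\Gamma)=o(\log d)$. So $Q'[\mathcal F]\to1$, which proves (5.10).

*Case $q_\infty=1$.* Now $b\to1$ and $q^{-m_*}=d^{1+o(1)}$. By (5.8), applied with arbitrarily small $\delta$, we have $M/m_*\ge1-o(1)$ w.h.p. This ratio is bounded and has mean $1+o(1)$. Hence $\operatorname{Var}M=o(|\mathcal G|^2)$.

Changing $\zeta_j$ from $0$ to $1$ lowers the conditional mean of $M$ by $\Omega(o_j)$. Projecting $M$ onto the orthogonal variables $\zeta_j-p$ therefore gives $\operatorname{Var}M\ge c\,p\sum_jo_j^2$. By the Efron–Stein inequality,

$$\operatorname{Var}J\le K_1^2\,p\sum_jo_j^2=o(\log^2d).$$

As $\mathbb EJ=J_*+o(\log d)$, the event $\mathcal F=\{J\ge J_*-\delta\log d\}$ holds w.h.p. Harris' inequality now gives (5.10).

**Step 6: conclusion.** By Harris' inequality, (5.10) and $\ell(\lambda_a)\le L/\lambda_a$,

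$$\mathbb E\big[\phi(M)\,q^{M'}\mathbf 1_{\mathcal E\cap\mathcal F}\big]\ge(1-o(1))\prod_{a\ni i}(1-u(\lambda_a))\ge(1-o(1))e^{-c_i}.$$

We have $\phi(M)=O(q^{(1-\delta)m_*}\log d)$. By (5.8), the event $M\le m$ contributes at most $q^{\delta m_*}d^{-1+o(1)}=o(e^{-c_i})$ to this expectation. Hence

$$\mathbb E\big[q^{M+M'};\ \mathcal E\cap\mathcal F\cap\{M>m\}\big]\ge(1-o(1))e^{-c_i}.\tag{5.11}$$

Fix $Z$ in the event in (5.11). The non-private tests contribute to $\Lambda$ a sum with mean $K_1(|\mathcal G|-M)-J+o(\log d)$ and variance $O(\log d)$. If $W=r$, the private tests contribute at most $-\tau(M-r)$. By (5.9), with probability $1-o(1)$ the non-private outcomes are such that $W=r$ implies

$$\Lambda\le-(\kappa-O(\delta))\log d\le-\kappa'\log d.$$

For such outcomes,

$$\pi_i\ge\binom Mr\Big(\frac\rho q\Big)^rq^{M+M'}\ge(1-O(\delta))\frac{(\log d/\alpha)^r}{r!}\,q^{M+M'}.$$

Since $\tau m_*\ge q\log d$, the last expression is below $d^{-q_\infty/2}$. So it is also a lower bound for $f_i$. Take expectations, apply (5.11) and let $\delta\to0$. $\square$

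When $\theta>\theta_*$ and $\varepsilon$ is small, the maximum in Theorem 1 equals $N_r(x)$ for large $n$. The two theorems then meet.

**Corollary 3.** *Let $\theta>\theta_*$, suppose $\sigma$ is not an integer, and put $r=\lfloor\sigma\rfloor$. With $\lfloor N_r(x)\rfloor$ tests, the optimal success probability over all non-adaptive designs and decoders is $e^{-\mu_r(x)}+o(1)$. Equivalently, for fixed $\epsilon\in(0,1)$, the least number of tests allowing error probability at most $\epsilon$ is*

$$\frac dL\Big(\log d+r\log\log d-\log\Big(\alpha^r\,r!\,\log\frac1{1-\epsilon}\Big)+o(1)\Big).$$

## 6. Discussion

We have located the recovery threshold under dilution down to its critical window. The constants simplify at high noise. As $q\to1$, we have $\alpha\to1$ and $L=(1+O(\rho))\rho/e$, and dominated convergence gives

$$\frac I\rho\to\mathbb E_{Z\sim\mathrm P(1)}[Z\log Z]\approx0.5734,\qquad\kappa\to1-\sum_{z\ge1}\frac{(z+1)\log(1+1/z)-1}{z!}\approx0.4747.$$

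Suppose $n^{-o(1)}\le1-q=o(1/\log n)$. Then with

$$N=\frac{e\,d}{1-q}\big(\log d+r\log\log d+x\big)$$

tests, the optimal success probability tends to $\exp(-e^{-x}/r!)$, where $r$ is given below (endpoints rounded).

| Range of $\theta$ | $r$ |
|---|---|
| $(0.6556,\ 1)$ | $0$ |
| $(0.3960,\ 0.6556)$ | $1$ |
| $(0.3908,\ 0.3960)$ | $2$ |

The optimum is attained with about $\alpha<1$ expected defectives per pool at every noise level. So the pools need not grow like $1/(1-q)$, as they do in [1].

Our results leave three cases unsettled.

- For $\theta\le\theta_*$, both theorems hold but do not determine the window.
- When $\theta>\theta_*$ and $\sigma$ is an integer, they place the coefficient of $\log\log d$ between $\sigma-1$ and $\sigma$.
- When $1-q$ is polynomially small, very large pools remain informative, and the concentration bound (5.3) no longer suffices.

## 7. Appendix

**Standard inequalities.** Besides the Chernoff, Bernstein and bounded differences inequalities [15], we use the following.

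- *Harris* [15]: non-decreasing functions $f,g$ of independent variables satisfy $\mathbb E[fg]\ge\mathbb Ef\,\mathbb Eg$.
- *Efron–Stein* [15]: if $X^{(j)}$ is $X$ with its $j$-th independent input resampled, then $\operatorname{Var}X\le\sum_j\mathbb E[((X-X^{(j)})^+)^2]$.
- *Hoeffding's comparison* [16]: the mean of a convex function of a hypergeometric variable is at most its mean under the corresponding binomial law.
- *Le Cam* [17]: $\mathrm{Bin}(t,p)$ is within total variation $tp^2$ of $\mathrm P(tp)$.

*Proof of Lemma 1.*

**(1)** We have $q\le e^\xi\le2$. The three quantities are therefore comparable to the $\chi^2$-divergence $\rho^2q^z/(1-q^z)$. This is at most $\rho/z$, because $1-q^z\ge z\rho q^{z-1}$. Taking the OR with an independent $\mathrm{Ber}(\rho)$ bit maps $(P_z,P_{z+1})$ to $(P_{z+1},P_{z+2})$. Monotonicity follows by data processing.

**(2)** For $A,A'>0$ put $\varphi_s(A,A')=(1-s)A+sA'-A^{1-s}A'^s$. Then

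$$1-g_s(z)=\sum_y\varphi_s\big(P_{z+1}(y),P_z(y)\big),$$

where the term $(z,y)=(0,1)$ is read as $(1-s)\rho$.

By concavity in $s$, the term $y=0$ is at most

$$sq^z(\rho-q\tau)=sq^z\sum_{j\ge2}\frac{\rho^j}{j(j-1)}\le sq^z\rho^2(1-q/2).\tag{7.1}$$

For $A\ge A'$, Taylor's formula gives $\varphi_s(A,A')\le s(1-s)(A-A')^2/(2A')$. So for $z\ge1$, the term $y=1$ is at most

$$s(1-s)\frac{\rho q^{z+1}}{2z}\le s(1-s)\frac{\rho q^{z+1}}{z+1}.\tag{7.2}$$

Take $z=1$, divide by $s$ and let $s\to0$. This gives $K_1\le q(\rho+\rho^3)/2$. Finally,

$$\tau\ge\rho+\frac{\rho^2}2+\frac{\rho^3}3+\frac{\rho^4}4\ge\rho+\rho^3.$$

**(3)** The derivative of $\lambda\ell(\lambda)$ has the sign of $R(u(\lambda))-\lambda$, where

$$R(u)=-\frac{(1-u)\log(1-u)}u=1-\sum_{j\ge1}\frac{u^j}{j(j+1)}.$$

For $\lambda<\log2$ we have $R(u(\lambda))\ge R(e^{-\lambda})>\lambda$, because $-(1-v)\log(1-v)>-v\log v$ on $(1/2,1)$. For $\lambda\ge\log2$, the derivative of $R(u(\lambda))$ is $\sum_{j\ge1}u^j/(j+1)<1$. Since $R<1$, there is exactly one root, and it lies in $[\log2,1)$. The stated identity is $R(u(\alpha))=\alpha$.

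**(4)** Suppose first that $\lambda\le1.05$. By (2),

$$\partial_sG_s(\lambda)\big|_{s=0}\ge q\tau e^{-\lambda}(3-e^\lambda)/2>0.$$

Since $G_s$ is convex in $s$, it follows that $C(\lambda)=\ell(\lambda)$. On this range, $\lambda\ell(\lambda)/\rho$ converges uniformly to a continuous function with a unique maximiser. This follows from (3) if $q_\infty<1$, and the limit is $\lambda e^{-\lambda}$ if $q_\infty=1$. Both assertions follow for $\lambda\le1.05$.

Now let $\lambda\ge1.05$ and $t=\rho\lambda$. Averaging (7.1) and (7.2) gives

$$\frac\lambda\rho\big(1-G_s(\lambda)\big)\le(1-s)\lambda e^{-\lambda}+s\Big(1-\frac q2\Big)te^{-t}+s(1-s)A(t,\lambda),\tag{7.3}$$

where

$$A(t,\lambda)=e^{-t}-(1+\lambda-t)e^{-\lambda}=\int_t^\lambda(e^{-v}-e^{-\lambda})\,\mathrm dv.$$

Put $F(v)=e^{-1}-ve^{-v}\ge0$. We claim that

$$A(t,\lambda)\le\big(\sqrt{F(t)}+\sqrt{F(\lambda)}\big)^2.\tag{7.4}$$

For $t\ge1$, this follows from $A(t,\lambda)\le A(1,\lambda)=F(\lambda)$. For $t<1$, write

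$$A(t,\lambda)=F(\lambda)+A(t,1)+(1-t)(e^{-1}-e^{-\lambda}).$$

The formula $F(t)=\int_t^1(1-v)e^{-v}\,\mathrm dv$ gives $F(t)>A(t,1)$ and $F(t)\ge(1-t)^2/(2e)$. Similarly,

$$F(\lambda)=\int_1^\lambda(v-1)e^{-v}\,\mathrm dv\ge\int_1^\lambda(1-e^{1-v})e^{-v}\,\mathrm dv=\frac e2\,(e^{-1}-e^{-\lambda})^2.$$

These bounds prove (7.4), with strict inequality for $t<1$.

By (7.4) and the Cauchy–Schwarz inequality, $s(1-s)A\le(1-s)F(\lambda)+sF(t)$. So the right side of (7.3) is at most $e^{-1}-sqte^{-t}/2$.

To obtain a uniform gap, replace the factor $1-q/2$ in (7.3) by $1-q_\infty/4$. The resulting upper bound is continuous on the compact set $0\le s\le1$, $0\le t\le\lambda\le\infty$, $\lambda\ge1.05$. It is strictly below $1/e$ throughout this set:

- for $s\in\{0,1\}$ or $t=\infty$, by inspection;
- for $0<s<1$ and $0<t<\infty$, by the extra negative term;
- for $0<s<1$ and $t=0$, by strictness in (7.4).

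Hence $1-G_s(\lambda)\le(1-c)\rho/(e\lambda)$. Convexity of $y\mapsto-\log(1-y)$ then gives $\lambda C(\lambda)\le(1-c)\ell(1)\le(1-c)L$. $\square$
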